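# SHARP EXPONENTS FOR RUNNING CALIBRATION ERROR WITH SMOOTH KERNELS: CROSSING TESTS AND BALANCED FORECASTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online kernel calibration of binary forecasts can have minimax error of order $1$, $\log T$, or $\sqrt T$. Recent work asks which rates are possible and what geometry produces them. We determine the rate of every kernel with infinitely differentiable features, of any rank, up to a factor $T^{o(1)}$. The result concerns the largest error over $T$ rounds against an adaptive adversary. It also holds for the final error whenever the test space contains a strictly positive function.

There are two cases. If some test has a single stable change of sign from positive to negative, the known two-test bound gives $\Theta(\sqrt T)$. Otherwise the rate is the *balancing radius*, a one-round quantity that compares the noise of a forecast distribution with the corrections it permits. In that case, independent tosses of a coin with known bias are a worst-case input for the running error, up to the same factor.

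We also show that the second case includes polynomial rates, and that its formula fails for some twice differentiable features. For general continuous kernels, we determine the set of possible running-error rates up to polylogarithmic factors.

## 1 INTRODUCTION

A forecaster issues probabilities $p_1,\dots,p_T$ for bits $y_1,\dots,y_T$ that arrive one at a time. Given a kernel $K$ with feature map $\phi$, its calibration error after $t$ rounds is the norm of

$$\mathbf S_t=\sum_{i\le t}(y_i-p_i)\phi(p_i). \tag{1}$$

This norm is the largest weighted bias detected by a unit test in the reproducing kernel Hilbert space $\mathcal H_K$. Defensive forecasting keeps it at $O(\sqrt T)$ for every continuous kernel (Vovk, 2007).

**The classification problem.** Anonymous (2026) introduced a two-test principle that matches this bound for many kernels. They also found smooth kernels for which residuals at different forecasts cancel, so that the error is logarithmic or bounded. Their main open question is to classify the possible rates by their geometric causes.

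**Why a classification is difficult.** Suppose the outcomes are independent with a known mean $q$. Predicting $q$ creates no bias, but lets noise accumulate. Predicting elsewhere can correct the noise, at the price of bias in other feature directions. This is already a control problem in an infinite-dimensional space.

An adversary can also move $q$. Each mean may require a different correction scheme, and errors left by different schemes can add up. Moving means are what raise the lower bound for smooth calibration from $T^{1/3}$ (Qiao & Zheng, 2024) to $\sqrt T$ (Anonymous, 2026; Ji & Gu, 2026).

**Contribution I: A geometric formula for smooth kernels.** We define the balancing radius $G_T(K)$ by two inequalities on a single forecast distribution. It lower bounds the running error of every continuous kernel (Section 2). For infinitely differentiable features, our main theorem (Section 3) gives

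$$1+\text{minimax running error}=\begin{cases}\Theta(\sqrt T),&\text{if some test has a stable crossing},\\ T^{o(1)}\,G_T(K),&\text{otherwise.}\end{cases}$$

The first line is due to Anonymous (2026), and the second is new. Thus the two-test adversary and a fixed coin account for the exponent of every such kernel. The key step shows that, without a stable crossing, only $T^{o(1)}$ correction schemes are needed to serve all means.

**Contribution II: The range of possible rates.** Section 4 gives a smooth kernel with a polynomial rate strictly below $\sqrt T$, and shows that the formula needs more than two derivatives. It also shows that, for continuous kernels, the elementary growth constraints on the running error are the only ones, up to polylogarithmic factors.

**Scope.** The results transfer to the final error $\|\mathbf S_T\|$ when $\mathcal H_K$ contains a strictly positive function. This holds, for example, whenever $K>0$ pointwise. We do not classify the final error without this assumption or against oblivious adversaries, and we do not resolve subpolynomial factors.

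## 2 THE BALANCING LOWER-BOUND FRAMEWORK

**Preliminaries: kernels and the forecasting game.** Throughout, $\phi:[0,1]\to\mathcal H_K$ is continuous and scaled so that $\|\phi(p)\|\le1$. A *test* is an element $f\in\mathcal H_K$, with $f(p)=\langle f,\phi(p)\rangle$. A test is *positive* if $\min_p f(p)>0$.

The kernel has *$C^s$ features* if $\phi$ is $s$ times continuously differentiable in norm. It is *smooth* if this holds for all $s$. We write $v(q)=q(1-q)$, and $|\nu|$ for the mass of a positive measure. Constants in $\lesssim$ may depend on $K$ and $s$, but not on $T$.

**Definition 1** (Protocol and values)**.** In each round, the learner announces a distribution and draws $p_t$ from it. The adversary chooses $y_t\in\{0,1\}$ knowing the past and the distribution, but not the draw. The *final* and *running* values are

$$V_T=\inf_{\text{learner}}\ \sup_{\text{adversary}}\mathbb E\|\mathbf S_T\|,\qquad \overline V_T=\inf_{\text{learner}}\ \sup_{\text{adversary}}\mathbb E\max_{t\le T}\|\mathbf S_t\|.$$

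The strategy of Vovk (2007, Theorem 1) ensures $\|\mathbf S_t\|\le\sqrt t/2$ on every path. Hence $V_T\le\overline V_T\le\sqrt T/2$.

**Definition 2** (Balancing radius)**.** Fix $T$. For $q\in[0,1]$ and $R\ge1$, a nonzero finite positive measure $\nu$ on $[0,1]$ is *$(q,R)$-balanced* if

$$\Big\|\int(q-p)\phi(p)\,d\nu\Big\|\le\frac RT|\nu| \tag{2}$$

and, for every test $d$ with $\|d\|\le1$,

$$v(q)\int d(p)^2\,d\nu\le R\int|q-p|\,|d(p)|\,d\nu+\frac{R^2}{T}|\nu|. \tag{3}$$

The *balancing radius* $G_T=G_T(K)$ is the infimum of those $R\ge1$ for which every $q$ has a $(q,R)$-balanced measure.

Condition (2) limits the bias over $T$ rounds to $R$. Condition (3) says that noise in any direction is either negligible or at most $R$ times the drift obtainable by reweighting $\nu$. Both conditions survive rescaling $\nu$ and increasing $R$. The point mass at $q$ shows that $G_T\le\sqrt T$.

**Lemma 1** (Freezing an error)**.** *Suppose a test $e$ satisfies $\|e\|\le1$ and $e(p)\ge\gamma>0$ for all $p$. If an adversary forces $\max_{t\le T}\|\mathbf S_t\|>B$ with probability at least $1/2$ against every learner, then $V_T\ge\gamma B/(2+2\gamma)$.*

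*Proof.* At the first time that $\|\mathbf S_t\|>B$, put $g_\pm=\mathbf S_t/\|\mathbf S_t\|\pm e/\gamma$. Then $g_+\ge0\ge g_-$ pointwise, and at least one of $\langle g_\pm,\mathbf S_t\rangle$ exceeds $B$. If it is $g_+$, play only ones from then on. Otherwise play only zeros. The selected score never decreases, and $\|g_\pm\|\le1+1/\gamma$. □

**Theorem 1** (Balancing lower bound)**.** *Let $K$ be any continuous kernel and let $1\le B<G_T/4$. There is a $q$ such that, on independent $\mathrm{Bernoulli}(q)$ outcomes, every learner has $\max_{t\le T}\|\mathbf S_t\|>B$ with probability at least $1/2$. The learner may know $q$.*

*Consequently $G_T\lesssim1+\overline V_T$. If there is a positive test, then also $G_T\lesssim1+V_T$.*

*Proof.* Choose $q$ with no $(q,4B)$-balanced measure, and suppose some learner violates the claim. Let $\tau$ be the first time that $\|\mathbf S_t\|>B$, or $T$ if there is none. Define

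$$\nu(A)=\mathbb E\sum_{t\le\tau}\mathbf 1\{p_t\in A\}.$$

Then $|\nu|=\mathbb E\tau\ge T/2$ and $\|\mathbf S_\tau\|\le2B$. Therefore

$$\Big\|\int(q-p)\phi(p)\,d\nu\Big\|=\|\mathbb E\,\mathbf S_\tau\|\le\frac{4B}T|\nu|.$$

For $\|d\|\le1$, expand $\langle d,\mathbf S_t\rangle^2$ one round at a time. For $t\le\tau$ we have $|\langle d,\mathbf S_{t-1}\rangle|\le B$, and the conditional mean of $(y_t-p_t)^2$ is at least $v(q)$. Hence

$$\int\big(v(q)d(p)^2-2B|q-p||d(p)|\big)\,d\nu\le\mathbb E\langle d,\mathbf S_\tau\rangle^2\le4B^2\le\frac{8B^2}T|\nu|.$$

So $\nu$ is $(q,4B)$-balanced, a contradiction. Lemma 1 gives the statement about $V_T$. □

## 3 TIGHT EXPONENTS FOR SMOOTH KERNELS

**Definition 3** (Stable crossing)**.** A kernel with $C^1$ features has a *stable crossing* if there are a test $f$ and a point $r\in(0,1)$ such that $f>0$ on $[0,r)$, $f<0$ on $(r,1]$, $f'(r)<0$, and $\phi(r)\ne0$.

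Anonymous (2026, Theorem 4(ii)) proves that a stable crossing implies $V_T=\Theta(\sqrt T)$. The same rate follows for $\overline V_T$. Our main theorem treats the remaining kernels.

**Theorem 2** (The rate without a crossing)**.** *Let $K$ have $C^s$ features for an integer $s\ge2$, and no stable crossing. Then*

$$G_T\ \lesssim\ 1+\overline V_T\ \lesssim\ T^{4/s}\,G_T. \tag{4}$$

*In particular, if $K$ is also smooth, then $1+\overline V_T=T^{o(1)}G_T$. If there is a positive test, both statements hold for $V_T$ as well.*

The upper bound has two parts. We first turn a finite collection of balanced measures into a forecaster. We then show that a small collection exists.

### 3.1 From balanced covers to a forecaster**Definition 4** (Balanced cover)**.** An *$R$-balanced cover* is a finite family of closed intervals $I$ with union $[0,1]$. Each interval has midpoint $q_I$ and carries a $(q_I,R)$-balanced probability measure $\nu_I$. We require that either $|I|\le1/T$, or $|p-q_I|\ge|I|$ throughout the support of $\nu_I$.

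Let $E\subseteq\mathcal H_K$ be a subspace of dimension $n\ge1$, with orthogonal projection $\Pi$. The corrections available from $\nu_I$ form the compact symmetric convex set

$$A_I=\Big\{\int\theta(p)(q_I-p)\Pi\phi(p)\,d\nu_I:\ |\theta|\le1\Big\}.$$

By the theorem of John (1948), applied in the span of $A_I$, some centered ellipsoid satisfies $\mathcal E_I\subseteq A_I\subseteq\sqrt n\,\mathcal E_I$. Extend its principal axes to an orthonormal basis $e_{I,1},\dots,e_{I,n}$ of $E$.

**Algorithm 1** Forecasting from an $R$-balanced cover.

1. Set all accumulators $z_{I,i}$ to zero. Put $B=15nR$ and $\Phi=\sum_{I,i}\cosh(z_{I,i}/B)$.
2. An action is a pair $(I,p)$ with $p\in\operatorname{supp}\nu_I$. On outcome $y$, it adds $(y-p)e_{I,i}(p)$ to $z_{I,i}$ for each $i$.
3. In each round, choose a distribution on actions that minimizes $\max_{y\in\{0,1\}}\mathbb E[\text{increase of }\Phi]$. Draw $(I,p)$ from it and forecast $p$.

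**Theorem 3** (Cover guarantee)**.** *Suppose an $R$-balanced cover has $m$ intervals, and $\|\phi-\Pi\phi\|\le1/T$ on the supports of its measures. Then, for an absolute constant $C$, Algorithm 1 gives*

$$\overline V_T\le C\,m\,n^{3/2}R\log(2mnT).$$

The proof is in Appendix B. In the chosen basis, each coordinate can be corrected without disturbing the others, and (3) says that the correction pays for that coordinate's noise.

### 3.2 Few intervals suffice

A balanced measure may put mass very close to its mean, and then it serves only a tiny interval. We show that, at almost every location, the mass can be moved away.

The reason is a fact about polynomials. Two polynomials that each look like a decreasing odd power, about different centers, have a strictly decreasing positive combination. Among sufficiently many candidates, two must look like this at the scale of their separation.

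For a closed interval $J$ of length $h$, let $Z$ be the concentric interval of length $3h$. Write $\|\cdot\|_Z$ for the supremum norm on $Z$.

**Lemma 2** (Merging two tests)**.** *For integers $k\ge1$ and $M\ge2$, there are $1\le N\le C_k(\log M)^k$ and $\epsilon_0=\epsilon_0(k,M)\in(0,1/2)$ with the following property.*

*Split $J$ into $M$ cells of length $\delta=h/M$, and let $Q$ be a set of more than $N$ cell midpoints. For each $q\in Q$, let $f_q\in C^1(Z)$ be nonzero and satisfy:*

1. *some polynomial $P_q$ of degree at most $k$ has $\|f_q-P_q\|_Z+h\|f_q'-P_q'\|_Z\le\epsilon_0\|f_q\|_Z$;*
2. *the function $p\mapsto(q-p)f_q(p)$ attains its minimum over $Z$ within distance $\delta$ of $q$.*

*Then there are $q_1<q_2$ in $Q$, weights $\alpha_1,\alpha_2>0$, and $r\in(q_1,q_2)$ such that $f=\alpha_1f_{q_1}+\alpha_2f_{q_2}$ satisfies*

$$f(r)=0,\qquad f'<0\ \text{ on }\ W=[2q_1-q_2,\ 2q_2-q_1].$$

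Now let $K$ have $C^s$ features and put $k=s-1$. By Taylor's theorem, there is $h_0=c\,T^{-1/s}$, with $c=c(K,s,M)>0$, such that the following holds. Whenever $h\le h_0$ and $Z\subseteq[0,1]$, some $\mathcal H_K$-valued polynomial $\phi_J$ of degree at most $k$ satisfies

$$\|\phi-\phi_J\|_Z+h\|\phi'-\phi_J'\|_Z\le\epsilon_0/T. \tag{5}$$

Call such an interval $J$ a *window*. Every closed subinterval of a window is a window.

**Proposition 1** (Opening gaps)**.** *Suppose $K$ has $C^s$ features, $\phi$ never vanishes, and there is no stable crossing. Let $\Lambda\ge1$ be a Lipschitz constant of $\phi$, and let $R>G_T$. Split a window into $M$ cells of length $\delta$.*

*Then all but at most $2N$ of the cell midpoints $q_0$ have a $(q_0,400\Lambda MR)$-balanced measure supported on $\{p:|p-q_0|\ge\delta\}$.*

Appendix C proves both statements. The new measure is obtained by averaging the balanced measures of nearby means, then replacing their local part by one with nearly the same polynomial moments.

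*Proof of Theorem 2.* The lower bounds are Theorem 1. If $\phi$ has a zero, then $\overline V_T=0$ and $G_T=1$, so assume it has none. Take $R=2G_T$. Fix $M$ so large that $2N\le M^{1/s}$, which is possible because $N$ is polylogarithmic in $M$.

Split $[0,1]$ at $1/2$, and then dyadically toward each endpoint until the two end intervals have length at most $1/T$. Subdivide the other intervals into pieces of length at most $h_0$. This produces $O(T^{1/s})$ windows.

Split each window longer than $1/T$ into $M$ cells. Keep the cells served by Proposition 1, and recurse on the at most $2N$ others. Give every remaining interval of length at most $1/T$ any measure that is balanced at its midpoint with radius $R$. The proposition is always applied with the original $R$, so its constant does not compound.

A window is split only at depths below $\log T/\log M$. We therefore obtain an $O(G_T)$-balanced cover with

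$$m\lesssim T^{1/s}(2N)^{\log T/\log M}\le T^{2/s}.$$

Piecewise Taylor approximation supplies a subspace of dimension $n\lesssim T^{1/s}$ within distance $1/T$ of every feature. Theorem 3 now gives $\overline V_T\lesssim T^{7/(2s)}G_T\log(2T)$, which implies (4). □

## 4 THE RATE LANDSCAPE: SMOOTH AND ROUGH

We first locate the familiar cube-root bound within this framework.

**Proposition 2** (The cube-root scale)**.** *For $C^1$ features, $G_T\lesssim T^{1/3}$. If there is a stable crossing, then $G_T=\Theta(T^{1/3})$.*

*Proof.* Put equal mass at $q\pm v(q)T^{-1/3}$. The left side of (2) is $O(T^{-2/3})$, and (3) holds pointwise with $R=T^{1/3}$.

A stable crossing satisfies $(r-p)f(p)\ge c(r-p)^2$ for some $c>0$. An $(r,R)$-balanced probability measure therefore has $\int(r-p)^2d\nu\lesssim R/T$. For $R\le\sqrt T$ and large $T$, most of its mass is near $r$. Applying (3) to $d=\phi(r)$ gives $1\lesssim R^{3/2}/\sqrt T+R^2/T$. □

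For smooth kernels, a stable crossing is thus exactly what allows a polynomial gap between $G_T$ and the running value. Without one, the rate can still be polynomial.

**Proposition 3** (Two examples of rank two)**.** *There are rank-two kernels, each with a positive test and no stable crossing, such that:*

1. *the first is smooth and satisfies $T^{1/5-o(1)}\le V_T\le T^{1/3+o(1)}$;*
2. *the second has $C^2$ features and satisfies $V_T\ge T^{2/5-o(1)}$, although $G_T\lesssim T^{1/3}$.*

The second example shows that two derivatives do not suffice for the $T^{o(1)}$ conclusion of Theorem 2. Finally, we describe all rates of continuous kernels.

**Definition 5** (Admissible rate)**.** A sequence $R(T)$ is *admissible* if it is nondecreasing, $R(T)/T$ is nonincreasing, and $1\le R(T)\le\sqrt T$.

**Theorem 4** (The set of rates)**.** *For every continuous kernel, $1+\overline V_T$ is within constant factors of an admissible sequence. Conversely, for every admissible $R$ there is a continuous kernel, with a positive test, such that*

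$$\frac{R(T)}{\log^{3/2}(2T)}\ \lesssim\ 1+V_T\ \le\ 1+\overline V_T\ \lesssim\ R(T)\log^{7/2}(2T).$$

In particular, every exponent in $[0,1/2]$ occurs. Appendix D proves Proposition 3 and Theorem 4.

## REPRODUCIBILITY STATEMENT

There are no experiments. Every new claim is proved in the main text or in Appendices B–D.

## AI USE STATEMENT

The results and text of this manuscript were produced by an AI system.

## A ADDITIONAL RELATED WORK

### A.1 Calibration lower bounds

Qiao & Zheng (2024) obtain their cube-root bound by playing independent bits and switching to constant outcomes once the bias is large. Theorem 1 and Lemma 1 extend that idea to arbitrary kernels. Ji & Gu (2026) let the outcome mean follow the cumulative residual. Our $C^2$ example adapts their adversary.

### A.2 Kernel geometry and approachability

The closest work is Anonymous (2026). It gives sufficient conditions for bounded, logarithmic, and square-root error, and classifies the cosine kernels and certain rank-two families. Its cancellation covers are exact and do not depend on $T$. Balanced covers allow bias, depend on $T$, and let one forecast correct the noise of another. We borrow its use of separate labelled accumulators.

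Algorithm 1 is a potential method for approachability (Blackwell, 1956; Lee et al., 2022). The hyperbolic cosine potential goes back to Spencer (1977). Perchet & Mannor (2013) give geometric criteria for fast approachability, and Dann et al. (2024) study which reductions preserve an instance's rate.

The approximation of a polynomial by a monomial on annuli free of roots is standard in harmonic analysis; see Carbery et al. (1998). We use it in Lemma 2.

## B PROOF OF THE COVER GUARANTEE

### B.1 A correcting mixture for each mean

Fix a state of Algorithm 1, a mean $q$, and an interval $I\ni q$. Drop the index $I$ from $\nu_I$, $e_{I,i}$, and $z_{I,i}$. Let $a_i\in[0,1]$ be the semiaxes of $\mathcal E_I$, and put $b_i=a_i/(2\sqrt n)$. Since $A_I\subseteq\sqrt n\,\mathcal E_I$,

$$\int|q_I-p||e_i(p)|\,d\nu\le\sqrt n\,a_i=2nb_i. \tag{B.1}$$

Choose signs $\epsilon_i\in\{\pm1\}$ with $\epsilon_iz_i\ge0$. The vector $-2\sum_i\epsilon_ib_ie_i$ lies in $\mathcal E_I\subseteq A_I$. So some function $\theta$ with $|\theta|\le1/2$ satisfies

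$$\int\theta(p)(q_I-p)e_i(p)\,d\nu=-\epsilon_ib_i\qquad\text{for all }i.$$

If $|I|\le1/T$, put $\rho=1$. Otherwise put $\rho(p)=(q_I-p)/(q-p)$, which lies in $[2/3,2]$ on the support of $\nu$. The measure $\mu=(1+\theta)\rho\,\nu$ satisfies $\nu/3\le\mu\le3\nu$. In both cases, (2) gives

$$\epsilon_i\int(q-p)e_i(p)\,d\mu\le-b_i+2R/T. \tag{B.2}$$

Concavity of $v$ gives $v(q)\le2v(q_I)$. Also $(q-p)^2e_i(p)^2\le|q-p||e_i(p)|$. Combining these facts with (3) and (B.1), we get

$$\int\big(v(q)+(q-p)^2\big)e_i(p)^2\,d\mu\le6\Big(2nRb_i+\frac{R^2}T\Big)+\frac32\Big(2nb_i+\frac1T\Big)\le Bb_i+\frac{15R^2}T. \tag{B.3}$$

### B.2 The potential bound

For $|u|\le1$, we have $\cosh(x+u)\le\cosh x+u\sinh x+u^2\cosh x$. Integrate the change of $\cosh(z_i/B)$ over $\mu$ and $y\sim\mathrm{Bernoulli}(q)$. By (B.2), (B.3), and $\cosh x-|\sinh x|\le1$, the result is at most

$$\frac{b_i}B+\frac{\cosh(z_i/B)}{5T}.$$

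Sum over $i$ and normalize $\mu$. Against every mean $q$, some mixture therefore increases $\Phi$ by at most $n+\Phi/T$ in expectation.

The action set is compact and the increments are continuous. By the minimax theorem, one mixture achieves this bound for both outcomes. Carathéodory's theorem in $\mathbb R^2$ lets us choose an optimal mixture with finite support. Only finitely many states are then reachable, so the strategy is measurable.

It follows that $(\Phi_t+nT)(1+1/T)^{-t}$ is a nonnegative supermartingale against every adversary. Its maximal inequality gives

$$\mathbb P\big(\max_{t\le T}\Phi_t\ge x\big)\le e(mn+nT)/x.$$

Since $|z_{I,i}|\le B\log(2\Phi)$, the expected maximum of all accumulators over all rounds is $O(B\log(2mnT))$.

Finally, $\Pi\mathbf S_t=\sum_{I,i}z_{I,i}e_{I,i}$ and $\|\mathbf S_t-\Pi\mathbf S_t\|\le1$. Hence $\|\mathbf S_t\|\le1+m\sqrt n\max_{I,i}|z_{I,i}|$, which proves Theorem 3. □

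## C MERGING TESTS AND OPENING GAPS

### C.1 Proof of Lemma 2

**Finding a scale free of roots.** Fix an integer $b=b(k)$, to be chosen below, and put $L=\lfloor\log_2M\rfloor$. Define the *scale* of a distance $x>0$ to be $\lfloor\log_2(x/\delta)\rfloor$.

Each $P_q$ is nonzero because $\epsilon_0<1/2$. Let $D_q\subseteq\{0,\dots,L\}$ consist of the integers within $b$ of the scale of $|z-q|$, for some complex root $z\ne q$ of $P_q$. Then $|D_q|\le k(2b+1)$, and there are at most $(L+2b+2)^k$ possible sets $D_q$. Put

$$N=4\,(L+2b+2)^k\,2^{k(2b+1)}.$$

By pigeonholing, $Q$ has a $4\delta$-separated subset of more than $2^{k(2b+1)}$ points that share one set $D_q=D$.

A finite set of reals whose pairwise distances occupy at most $j$ scales has at most $2^j$ points. Indeed, if its largest scale is $\sigma$, it fits in two half-open intervals of length $2^\sigma\delta$. Scale $\sigma$ occurs in neither, and induction applies.

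Thus our subset contains $q_1<q_2$ whose distance $\ell=q_2-q_1\ge4\delta$ has scale outside $D$. For $q\in\{q_1,q_2\}$, every root of $P_q$ is either within $2^{-b}\ell$ of $q$ or at least $2^b\ell$ away.

**Comparison with a monomial.** Factor

$$P_q(q+\ell x)=c_q\prod_{|\zeta|\le2^{-b}}(\zeta-x)\prod_{|\zeta|\ge2^b}(1-x/\zeta).$$

Here $\zeta$ runs over the rescaled roots, and $c_q$ is real and nonzero. Let $j_q\le k$ be the number of factors in the first product. Choose $b$ so large that $P_q(q+\ell x)/c_q$ and its derivative are within $2^{-k-3}$ of $(-x)^{j_q}$ and its derivative on $[-2,2]$.

The interval $W\subseteq Z$ has length at least $|Z|/M$. Equivalence of norms on polynomials therefore gives $|c_q|\ge c(k,M)\|P_q\|_Z\ge c(k,M)\|f_q\|_Z/2$. For small enough $\epsilon_0$, hypothesis 1 implies

$$\frac{f_q(q+\ell x)}{c_q}=(-x)^{j_q}+u_q(x),\qquad|u_q|,|u_q'|\le2^{-k-2}\quad\text{whenever }q+\ell x\in W. \tag{C.1}$$

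**Signs and monotonicity.** Suppose $j_q$ is even or $c_q<0$. By (C.1), the function $(q-p)f_q(p)$ is at most $-\frac78\ell|c_q|$ at one of the points $q\pm\ell$. For $|p-q|\le\delta\le\ell/4$, its absolute value is at most $\frac9{32}\ell|c_q|$. This contradicts hypothesis 2. So $j_q$ is odd and $c_q>0$.

Take $\alpha_i=1/c_{q_i}$. For $x\in[-1,2]$, the function $f(q_1+\ell x)$ is within $2^{-k-1}$, in value and derivative, of

$$(-x)^{j_{q_1}}+(1-x)^{j_{q_2}}.$$

This polynomial equals $1$ at $0$ and $-1$ at $1$. Its derivative is at most $-2^{1-k}$, because both exponents are odd and $\max\{|x|,|1-x|\}\ge1/2$. The lemma follows. □

We will also use that, for $p\notin W$ and $i=1,2$,

$$|p-q_i|\ge\delta,\qquad\frac{r-p}{q_i-p}\in[1/2,2]. \tag{C.2}$$

### C.2 Proof of Proposition 1

Let $J$ be the window, with length $h$ and triple $Z$. For each $q\in J$, fix a $(q,R)$-balanced probability measure $\nu_q$. For a cell midpoint $q_0$, write $F=\{p\in[0,1]:|p-q_0|\ge\delta\}$.

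**Step 1: A nearly unbiased measure with a gap.** We claim that all but at most $N$ midpoints have a probability measure $\nu^*$ on $F$ with

$$\Big\|\int(q_0-p)\phi(p)\,d\nu^*\Big\|\le1/T. \tag{C.3}$$

The possible integrals form a compact convex set. If (C.3) is impossible, normalize the point of least norm in that set. This gives a unit test $f_{q_0}$ with $(q_0-p)f_{q_0}(p)>1/T$ on $F$.

In particular $\|f_{q_0}\|_Z\ge1/T$, so (5) gives hypothesis 1 of Lemma 2. Hypothesis 2 holds because $(q_0-p)f_{q_0}(p)$ vanishes at $q_0$ and is positive on $F$.

If more than $N$ midpoints fail, the lemma produces a test $f$ with $f(r)=0$ and $f'<0$ on $W$. Both of its summands are positive to the left of $W$ and negative to the right. This is a stable crossing, a contradiction.

**Step 2: Replacing the local part.** Let $\pi$ be a finitely supported distribution on $J$, and put $a=\sum_q\pi(q)\nu_q(Z)$. Let $\nu'$ be a positive, possibly zero, measure on $Z\cap F$ with $|\nu'|\le2a$. Each such pair $(\pi,\nu')$ defines a linear functional on polynomials of degree at most $k$:

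$$\mathcal L(P)=\sum_q\pi(q)\int_Z(q-p)P(p)\,d\nu_q-\int(q_0-p)P(p)\,d\nu'.$$

These functionals form a convex set. We claim that its closure contains zero for all but at most $N$ midpoints.

If the closure omits zero, separation gives a polynomial $P_{q_0}$ with $\mathcal L(P_{q_0})<0$ for every pair. Put

$$\lambda_{q_0}=\max\Big\{0,\ \max_{p\in Z\cap F}(p-q_0)P_{q_0}(p)\Big\}.$$

Take $\pi$ to be the point mass at $q$. If $\lambda_{q_0}>0$, let $\nu'$ put mass $2\nu_q(Z)$ at a maximizer; otherwise take $\nu'=0$. We obtain

$$\int_Z(q-p)P_{q_0}(p)\,d\nu_q<-2\lambda_{q_0}\nu_q(Z)\qquad\text{for every }q\in J. \tag{C.4}$$

At $q=q_0$, this shows that $P_{q_0}\ne0$ and that the minimum of $(q_0-p)P_{q_0}(p)$ over $Z$ is below $-2\lambda_{q_0}$. The minimum is therefore attained outside $F$. So $P_{q_0}$ satisfies both hypotheses of Lemma 2.

Suppose more than $N$ midpoints fail. The lemma gives $P=\alpha_1P_{q_1}+\alpha_2P_{q_2}$ and $r\in J$ with $(r-p)P(p)\ge0$ on $W$. Together with (C.2), this yields

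$$(r-p)P(p)\ge-2(\alpha_1\lambda_{q_1}+\alpha_2\lambda_{q_2})\qquad\text{on all of }Z.$$

Integrating against $\nu_r$ contradicts the weighted sum of the two inequalities (C.4) at $q=r$. This proves the claim.

Now fix a midpoint that passes both steps. Choose $\pi,\nu'$ so that $\|\mathcal L(\phi_J)\|\le1/T$, with $\mathcal L$ applied coefficient by coefficient. By (5),

$$\Big\|\sum_q\pi(q)\int_Z(q-p)\phi\,d\nu_q-\int(q_0-p)\phi\,d\nu'\Big\|\le4/T. \tag{C.5}$$

**Step 3: Assembling the measure.** Define

$$\nu^{\rm out}(dp)=\sum_q\pi(q)\,\frac{q-p}{q_0-p}\,\mathbf 1\{p\notin Z\}\,\nu_q(dp),\qquad\widetilde\nu=\nu^{\rm out}+\nu'+a\nu^*.$$

Outside $Z$, the ratio lies in $[1/2,2]$. So $\widetilde\nu$ is positive, supported on $F$, and has mass at least $(1-a)/2+a\ge1/2$. By (2) for the measures $\nu_q$, together with (C.3) and (C.5),

$$\Big\|\int(q_0-p)\phi\,d\widetilde\nu\Big\|\le\frac{R+5}T\le\frac{12R}T|\widetilde\nu|.$$

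This is (2) for $\widetilde\nu$.

**Step 4: The noise condition.** Fix a test $d$ with $\|d\|\le1$. It is $\Lambda$-Lipschitz. Put $v_0=v(q_0)$ and $\beta=|d(q_0)|$.

First suppose $v_0\beta\le32\Lambda Rh$. On $F$ we have $h\le M|p-q_0|$, so

$$v_0|d(p)|\le v_0\beta+\Lambda|p-q_0|\le33\Lambda MR\,|p-q_0|.$$

Thus (3) holds pointwise.

Now suppose $v_0\beta>32\Lambda Rh$. Then $|d|\ge\beta/2$ on $Z$. Since $Z\subseteq[0,1]$, we also have $v(q)\ge v_0/4$ on $J$. For $q\in J$ and $p\in Z$, it follows that

$$v(q)|d(p)|\ge v_0\beta/8\ge4Rh\ge2R|q-p|.$$

In (3) for $\nu_q$, the contribution of $Z$ to the right side can therefore be absorbed into half of the left side. Averaging over $\pi$ gives

$$\frac{v_0}8\sum_q\pi(q)\int d^2\,d\nu_q\le Y:=R\int|q_0-p||d|\,d\nu^{\rm out}+\frac{R^2}T.$$

Consequently,

$$v_0\int d^2\,d\nu^{\rm out}\le16Y,\qquad v_0\beta^2a\le32Y.$$

The remaining measure $\nu''=\nu'+a\nu^*$ has mass at most $3a$. For every $p$, either $|d(p)|\le2\beta$ or $|d(p)|\le2\Lambda|p-q_0|$. Hence $d(p)^2\le4\beta^2+2\Lambda|p-q_0||d(p)|$. Adding the two parts,

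$$v_0\int d^2\,d\widetilde\nu\le400Y+\Lambda\int|q_0-p||d|\,d\nu''.$$

Since $|\widetilde\nu|\ge1/2$, this gives (3) with radius $400\Lambda MR$. □

## D EXAMPLES AND THE SET OF RATES

### D.1 Proof of Proposition 3

Both examples are staircases. For $j\ge j_0$, with $j_0$ large, put

$$q_j=\tfrac12+\tfrac1j,\qquad\ell_j=j^{-3},\qquad\delta_j=2^{-j}.$$

The blocks $[q_j-3\ell_j,q_j+3\ell_j]$ are disjoint. We will choose smooth odd functions $H_j:\mathbb R\to[-1,1]$ that equal $1$ on $[3,\infty)$ and take every value in $[-1,1]$ at least twice on $[-3,3]$. For weights $0<\varepsilon_j\le e^{-\sqrt j}$, define

$$\psi(p)=\sum_{j\ge j_0}\varepsilon_jH_j\Big(\frac{p-q_j}{\ell_j}\Big),\qquad\phi=\tfrac12(1,\psi).$$

The tests are the affine functions of $\psi$, and include the constant $1$. Every value of $\psi$ is taken at least twice, so there is no stable crossing.

Write $c_j=\psi(q_j)$. To the right of block $j$ we have $\psi\ge c_j+\varepsilon_j$, and to its left $\psi\le c_j-\varepsilon_j$.

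**The smooth example.** Choose smooth odd functions $H,\chi_1,\chi_2$ with the following properties on $x\ge0$.

- $H$ takes values in $[0,1]$ and vanishes only at $0$ and $2$. It equals $x^3$ on $[0,1/2]$, is at most $1/2$ on $[3/2,5/2]$, and equals $1$ at $1$ and on $[3,\infty)$.
- $0\le\chi_1(x)\le x$, with $\chi_1(x)=x$ on $[0,1/4]$ and $\chi_1=0$ beyond $1/2$.
- $0\le\chi_2\le1$, with $\chi_2=1$ near $2$ and $\chi_2=0$ outside $[3/2,5/2]$.

Set $H_j=H-3\delta_j^2\chi_1+\delta_j^3\chi_2$ and $\varepsilon_j=e^{-\sqrt j}$. The central cubic takes each value in $[-2\delta_j^3,2\delta_j^3]$ at least twice. Each value in $(\delta_j^3,1]$ is taken on both sides of $x=2$. The kernel is smooth because $\sum_j\varepsilon_j\ell_j^{-s}<\infty$ for every $s$.

We have $H_j\ge\delta_j^3$ on $[2\delta_j,\infty)$ and $|H_j|\le2\delta_j^3$ on $[0,2\delta_j]$. With $a=\varepsilon_j\delta_j^3$ and $\Delta=2\delta_j\ell_j$, this gives

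$$(q_j-p)(c_j-\psi(p))\ge a\big(|q_j-p|-3\Delta\big)\qquad\text{for all }p.$$

Let $\nu$ be a $(q_j,R)$-balanced probability measure. By (2), $\int|q_j-p|\,d\nu\lesssim\Delta+R/(aT)$. Applying (3) to a constant test gives

$$1\lesssim R\Delta+R^2/(aT).$$

Choose $j$ with $\delta_j=\Theta(T^{-1/5})$. Then $G_T\ge T^{1/5-o(1)}$. Theorem 2 and Proposition 2 give the stated bounds.

**The $C^2$ example.** Now let $H$ be smooth and odd, with $H(x)=x$ on $[0,1/2]$ and $1/8\le H\le1$ beyond $1/2$. Require also $H(1)=1$, $H(2)=1/8$, and $H=1$ on $[3,\infty)$. Let $\chi$ be an even smooth cutoff with values in $[0,1]$, equal to $1$ on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. Set

$$H_j(x)=H(x)+5\delta_j\chi(x)\sin(x/\delta_j),\qquad\varepsilon_j=\delta_je^{-\sqrt j}.$$

The function $u+5\sin u$ drops by $10-\pi>2\pi$ in each period, so it takes every real value at least twice. This handles the levels in $[-1/8,1/8]$, and the dips at $\pm2$ handle the others. The features are $C^2$ because $\sum_j\varepsilon_j\ell_j^{-2}/\delta_j<\infty$.

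Choose $j$ with $\delta_j=\Theta(T^{-1/5})$, and abbreviate $\delta_j,\ell_j,\varepsilon_j$ to $\delta,\ell,\varepsilon$. Put $g=q_j+\ell(\psi-c_j)/\varepsilon$. For $|q-q_j|\le\ell/16$ and all $p$,

$$(q-p)(q-g(p))\ge-7\delta^2\ell^2.$$

Indeed, $|g(p)-p|\le5\delta\ell$ when $|p-q_j|\le\ell/2$, and the product is nonnegative elsewhere.

For a small constant $c>0$, put

$$D=\frac1{100\delta^2\ell^2},\qquad B=c\min\{\delta^{-2},\,T\varepsilon\delta^2\ell^2\}=T^{2/5-o(1)}.$$

Let $X_t=\sum_{i\le t}(y_i-p_i)$. Let $\tau$ be the first time that $\|\mathbf S_t\|>B$, capped at $T$. For $t\le\tau$, draw $y_t$ with mean $\mu_t=q_j+X_{t-1}/D$. Then $|\mu_t-q_j|\le\ell/16$ and $v(\mu_t)\ge1/5$.

Consider

$$U_t=\sum_{i\le t}(y_i-p_i)(q_j-g(p_i))+\frac{X_t^2}{2D}.$$

Its increment is $(y_t-p_t)(\mu_t-g(p_t))+(y_t-p_t)^2/(2D)$, whose conditional mean is at least $3\delta^2\ell^2$. On the other hand, $U_\tau\lesssim B/\varepsilon$ for large $T$. Thus $\mathbb E\tau\lesssim B/(\varepsilon\delta^2\ell^2)$, and $\mathbb E\tau\le T/2$ when $c$ is small. So $\tau<T$ with probability at least $1/2$, and Lemma 1 gives $V_T\gtrsim B$. □

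### D.2 Proof of Theorem 4

**Necessary constraints.** The sequence $\overline V_T$ is nondecreasing and at most $\sqrt T/2$. Restarting a strategy every $t\le T$ rounds shows that $\overline V_T\le2(T/t)\overline V_t$. Hence

$$\max\Big\{1,\ \min_{t\le T}(T/t)\overline V_t\Big\}$$

is admissible and comparable to $1+\overline V_T$.

**The kernel.** Given an admissible $R$, put

$$\eta_j=\sup\{R(t)/t:\ R(t)\ge2^j\},$$

with $\sup\emptyset=0$. Since $R(t)^2\le t$, we have $\eta_j\le2^{-j}$. Moreover, $\eta_j\ge R(T)/T$ when $2^j\le R(T)$, and $\eta_j\le R(T)/T$ otherwise.

We define $\phi=\frac12(1,f,g)$, with values in $\mathbb R\oplus\mathbb R\oplus\ell^2$. The sign of $f(p)$ is that of $1/2-p$. Both $|f|$ and $g$ depend only on $x=|p-1/2|$, and are specified at two kinds of nodes.

- At $x=2^{-j}$ for $j\ge2$, set $|f|=2^j\eta_j/j$ and $g=\mathbf e_j/j$, where $\mathbf e_j$ is the $j$th basis vector of $\ell^2$.
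- At $x=u_j$ and $x=u_j'$ for $j\ge1$, set $|f|=1/j$ and $g=0$. Here $u_1=\frac12$, $u_j=\frac54 2^{-j}$ for $j\ge2$, and $u_j'=\frac3{16}2^{-j}$.

Interpolate linearly between consecutive nodes, and put $f=0$ and $g=0$ at $x=0$. The resulting map is continuous, and the constant function is a positive test. Fix $T\ge4$, and write $R=R(T)$ and $L=\log_2(2T)$.

**Upper bound.** Let $j_*\ge2$ be the least integer with $2^{j_*}>R$. Assign two forecasts to each of the following intervals.

- The central interval $x\le2^{-j_*-1}$ uses $1/2\pm2^{-j_*}$.
- On each side of $1/2$, the interval $2^{-j-1}\le x\le2^{-j}$ uses the nodes $u_j,u_j'$ on that side, for $2\le j\le j_*$.
- Split each outer region $x\ge1/4$ dyadically toward its endpoint, until the last piece has length at most $1/T$. Every piece uses the nodes $u_1,u_1'$ on that side.

Let $\nu_I$ be the measure on the two assigned forecasts that has mean $q_I$. The support condition of Definition 4 holds by the choice of nodes.

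The bias in (2) vanishes for all but the central interval, where it is at most $\eta_{j_*}\le R/T$. Every atom satisfies $v(q_I)\le2^{j_*}|q_I-p|$, which gives (3). We have therefore built a $4R$-balanced cover with $O(L)$ intervals, whose features span $O(L)$ dimensions. Theorem 3 gives $\overline V_T\lesssim RL^{7/2}$.

**Lower bound.** We may assume $R\ge4$. Let $j_1$ be the largest integer with $2^{j_1}\le R$, and let $\nu$ be a $(1/2,\varrho)$-balanced probability measure. By (2),

$$\int x|f|\,d\nu\le2\varrho/T. \tag{D.1}$$

At every node with $x\ge2^{-j_1}$, we have $x|f|\ge R/(TL)$. For nodes of the first kind this follows from $\eta_j\ge R/T$, and for the others from $R^2\le T$. Consecutive nodes differ by a factor of at most two, so $x|f|\ge R/(2TL)$ throughout $x\ge2^{-j_1}$.

By (D.1), either $\varrho\ge R/(8L)$, which suffices, or $\nu(x<2^{-j_1})\ge1/2$. In the latter case, use the test

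$$d=1-\sum_{j=2}^{j_1-1}j\,g_j,\qquad\|d\|\lesssim L^{3/2},$$

where $g_j$ is the $j$th coordinate of $g$.

This test takes values in $[0,1]$ and equals $1$ for $x\le2^{-j_1}$. For $x\ge2^{1-j_1}$ it satisfies $d\le L|f|$, since this holds at the nodes and both sides are affine between them. Hence

$$\int d^2\,d\nu\ge\frac12,\qquad\int x\,d\,d\nu\le\frac4R+\frac{2L\varrho}T.$$

Apply (3) to $d/\|d\|$ to get

$$1\lesssim\varrho L^{3/2}\Big(\frac1R+\frac{L\varrho}T\Big)+\frac{\varrho^2L^3}T.$$

Since $T\ge R^2$, this forces $\varrho\gtrsim R/L^{3/2}$. Thus $G_T\gtrsim R/L^{3/2}$, and Theorem 1 completes the proof. □
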